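# Sharp Equivalence of Mutual Information and Conditional Mutual Information in Transductive Learning and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much information a transductive supersample can hide. Tang and Liu (2024) bound the transductive generalization gap by two quantities: the mutual information between the hypothesis and the train-test split, and the conditional mutual information (CMI) that remains once a supersample is revealed. First, we prove that the former is at most twice the latter for every algorithm that depends only on which points are labeled. For $m$ training and $m$ test points, the optimal factor is exactly $\log_2\binom{2m-1}{m-1}/(m-1)$. Next, we define supersamples for arbitrary sample sizes and find the asymptotically optimal factor for every split ratio. We further show that, for equal sizes, the information left by a single supersample has variance at most six times its mean. We also show that supersample-dependent PAC-Bayesian priors can be replaced by their average at the cost of the same factor. Lastly, we apply these results to compare known generalization bounds in transductive and inductive learning.

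## 1. Introduction

In transductive learning (Vapnik, 1998), a learner receives the features of $n$ fixed data points and the labels of $m$ of them, chosen uniformly at random. It must predict the other $u=n-m$ labels. The only randomness in the data is the split $Z$. Accordingly, Tang and Liu (2024) control the generalization gap of the output $W$ by the mutual information $I(W;Z)$.

They also introduce the *transductive supersample* $\widetilde Z$. When $m=u$, it pairs every training point with a random test point and forgets which is which. A selector $U$ records the forgotten bits, and the gap is then controlled by the CMI $I(W;U\mid\widetilde Z)$. The construction is modeled on the inductive supersample of Steinke and Zakynthinou (2020), where conditioning can turn an infinite mutual information into a constant. The two transductive quantities are linked by the chain rule,
$$I(W;Z)=I(W;\widetilde Z)+I(W;U\mid\widetilde Z).\tag{1}$$
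How large a share of $I(W;Z)$ can the first term remove?

As an example, take four points with $m=u=2$. Suppose the algorithm reports how the points were divided into two groups, but not which group was labeled. Its mutual information is $\log3$ and its CMI is $\log 2$. For large $m$, the supersample reveals about $m$ of the roughly $2m$ bits that describe the training set. A learner that generalizes may retain far fewer than $m$ bits, so counting alone allows almost everything it retains to be revealed by the supersample.

In this paper, we show that this cannot happen: the supersample never removes more than half of the information, however little there is. Our contributions are the following.

- We prove $I(W;Z)\le K_{m,u}\,I(W;U\mid\widetilde Z)$ for all $m,u$, with an explicit $K_{m,u}\le2$ that is asymptotically optimal for every split ratio. For $m=u$ we find the optimal constant at every sample size, and the example above is extremal.
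- For $m=u$, we show that the disintegrated CMI concentrates. It follows that the CMI bound of Tang and Liu improves on their mutual information bound by at most a constant number of nats.
- We prove a high-probability comparison between supersample-dependent priors and fixed priors, valid for all posteriors at once.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 contain the main results and their applications, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Work

### 2.1 Information-theoretic Generalization Theory

Mutual information bounds go back to Russo and Zou (2016) and Xu and Raginsky (2017), and CMI to Steinke and Zakynthinou (2020). Haghifam et al. (2020) prove the inductive form of Eq. (1). They also show that, for finite hypothesis spaces, the CMI tends to the mutual information as the number of candidates per training point grows. Lu et al. (2026) place the paired and leave-one-out constructions in one family of partitioned leave-$m$-out supersamples. Conditioning on a partition reduces the information of a permutation-invariant algorithm. We know of no earlier reverse inequality, with a factor independent of the sample size, for pairs or for blocks of any fixed size.

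### 2.2 Generalization Theory of Transductive Learning

Derbeko et al. (2004) and Bégin et al. (2014) give transductive PAC-Bayesian bounds whose priors do not depend on the split. Catoni (2007) and Audibert and Bousquet (2007) allow the larger class of partially exchangeable priors, which may depend on a grouping of the data. Tang and Liu (2024) use both kinds. Their supersample requires $m$ to divide $u$, and they leave other sizes open.

### 2.3 Entropy Inequalities for Permutations and Subsets

Our main result is an entropy factorization for the uniform law on $m$-subsets. The closest work is that of Bristiel and Caputo (2021), who find optimal constants when *one* random block is reshuffled. For subsets they treat one random pair, which gives our inequality with the factor $\log_2\binom nm$ in place of $2$. Cryan et al. (2021) and Caputo and Salez (2024) study down-up walks on subsets. Shang (2026) proves a factorization over the rows and columns of a square array. It implies a comparison like ours in the case $n=m^2$, with an unspecified constant.

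We reveal points one at a time and use convexity, as in the martingale method of Lee and Yau (1998) and Bristiel and Caputo (2021). We organize this through the comparison of experiments (Blackwell, 1953). Our Lemma 10 extends two inequalities of Bristiel and Caputo, which are identified after its statement.

## 3. Preliminaries

### 3.1 Notations

Logarithms are natural unless a base is shown. We write $h$ for the binary entropy and $\mathrm{D_{KL}}$ for the Kullback–Leibler divergence. The mutual information under the conditional law given $V=v$ is $I^v(X;Y)$, so that $I(X;Y\mid V)=\mathbb E[I^V(X;Y)]$. The hypothesis space $\mathcal W$ is any standard Borel space.

### 3.2 Random Splitting Setting

Fix data points $s_1,\dots,s_n$, and let $Z=(Z_1,\dots,Z_n)$ be a uniform permutation of $[n]$. The training set is $T=\{Z_1,\dots,Z_m\}$. An algorithm is a kernel $P_{W|Z}$, and its generalization gap under a loss $\ell$ is
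$$\mathcal E(W,Z)=\frac1u\sum_{i\notin T}\ell(W,s_i)-\frac1m\sum_{i\in T}\ell(W,s_i).$$

We call the algorithm *symmetric* if $P_{W|Z}$ depends on $Z$ only through $T$. This covers every procedure whose input is the set of features and the set of revealed labels, including procedures that shuffle their data internally. Some restriction is needed, since $W=\widetilde Z$ has zero CMI and positive mutual information. Section 5.2 allows dependence on the order of the training points.

### 3.3 Transductive Supersamples of Arbitrary Size

We assume $m\le u$ and put $\alpha=u/m$. When $m>u$, the definition and results below apply with the roles of training and test points exchanged.

**Definition 1 (Balanced Transductive Supersample).** Choose $k_1,\dots,k_m\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ with sum $u$, and let $\tau_r=k_1+\dots+k_r$. The supersample is the sequence $\widetilde Z=(\widetilde Z_1,\dots,\widetilde Z_m)$ of sets
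$$\widetilde Z_r=\{Z_r\}\cup\{Z_{m+j}:\tau_{r-1}<j\le\tau_r\}.$$
The selector $U_r\in\{0,\dots,k_r\}$ is the rank of $Z_r$ in $\widetilde Z_r$.

The selectors are uniform, mutually independent, and independent of $\widetilde Z$. For a symmetric algorithm, $I(W;Z)=I(W;T)$, Eq. (1) holds, and the CMI does not depend on the order of $k_1,\dots,k_m$. If $u=km$, then $\widetilde Z$ is the $k$-transductive supersample of Tang and Liu. Their selector also orders the test points within each block, which does not change the CMI.

## 4. Main Results

### 4.1 Equivalence of the Two Information Measures

Let $K^*_{m,u}$ be the least constant such that $I(W;Z)\le K^*_{m,u}\,I(W;U\mid\widetilde Z)$ for all symmetric algorithms.

The difficulty in bounding it is that the comparison fails block by block. In the example of Section 1, a single pair is informative about $W$, while its selector is independent of $W$ and the pair. We therefore charge the training point of each block to that block, and its test points to the *next* block. The last block needs no successor, since all training points are known by then. We begin with the sizes considered by Tang and Liu.

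**Theorem 2.** *Let $u=km$, where $k\ge1$ and $m\ge2$ are integers. Then*
$$\frac{\log\binom nm}{m\log(k+1)}\le K^*_{m,u}\le\frac{\log\binom{n-1}{m-1}}{(m-1)\log(k+1)}.\tag{2}$$
*For $k=1$, the upper bound is attained by $W=\{T,[n]\setminus T\}$, so that*
$$K^*_{m,m}=\frac{\log_2\binom{2m-1}{m-1}}{m-1}.$$

The two sides of Eq. (2) differ by at most $1/m$. When $m=u$, the worst algorithm is not the one that memorizes the training set. It memorizes the split and forgets which side was labeled.

For general sizes, define
$$K_{m,u}=\frac{n\,h(m/n)}{\sum_{r=1}^m\log(k_r+1)}.$$
To leading order, this is the entropy of the training set divided by the entropy of the selector.

**Theorem 3.** *For all $1\le m\le u$ we have $1<K_{m,u}\le2$, and every symmetric algorithm satisfies*
$$I(W;U\mid\widetilde Z)\le I(W;Z)\le K_{m,u}\,I(W;U\mid\widetilde Z).\tag{3}$$
*Moreover, $K^*_{m,u}\ge K_{m,u}-\log_2(8m)/(2m)$.*

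The constant depends only on the split ratio:

| $u/m$ | 1 | 3/2 | 2 | 3 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $K_{m,u}$ | 2 | 1.878 | 1.738 | 1.623 | 1.412 | $\to1$ |

Eq. (3) has no additive term and makes no assumption on the data or the loss. It remains valid when $W$ is replaced by its vector of predictions or losses. For a deterministic algorithm, it places the CMI between $H(W)/2$ and $H(W)$, where $H$ is the Shannon entropy. In particular, every lower bound on the mutual information needed for a transductive task is also a lower bound on the CMI, up to a factor of two.

### 4.2 Concentration of the Disintegrated Information

The CMI bound of Tang and Liu involves $\mathbb E\sqrt{I^{\widetilde Z}(W;U)}$. This would be far below the square root of the CMI if a few supersamples carried most of the information. The next result limits that effect.

**Theorem 4.** *Let $m=u\ge2$. Every symmetric algorithm satisfies*
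$$\operatorname{Var}\big(I^{\widetilde Z}(W;U)\big)\le6\,I(W;U\mid\widetilde Z),\qquad\Big(\mathbb E\sqrt{I^{\widetilde Z}(W;U)}\Big)^2\ge I(W;U\mid\widetilde Z)-6.$$

Thus, when the CMI is large, one random supersample determines it up to a small relative error.

### 4.3 Supersample-Dependent PAC-Bayesian Priors

A prior that depends on $\widetilde Z$ knows a good deal about the split. It is the counterpart, in the random splitting setting, of a partially exchangeable prior. We show that simply averaging out this dependence loses little.

**Theorem 5.** *Let $(P_{\widetilde z})$ be any family of priors on $\mathcal W$ indexed by supersamples, and let $\bar P=\mathbb E[P_{\widetilde Z}]$. For any $0<\delta<1$, with probability at least $1-\delta$ over $T$, every distribution $Q$ on $\mathcal W$ satisfies*
$$\mathrm{D_{KL}}(Q\|\bar P)\le K_{m,u}\,\mathbb E\big[\mathrm{D_{KL}}(Q\|P_{\widetilde Z})\,\big|\,T\big]+(K_{m,u}-1)\log\frac1\delta.$$

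The posterior $Q$ may depend on $T$, and it is held fixed inside the expectation. The factor is again asymptotically optimal. To see this, let $P_{\widetilde z}$ be uniform on the training sets compatible with $\widetilde z$, and let $Q$ be the point mass at $T$. The two divergences are then $\log\binom nm$ and $\sum_r\log(k_r+1)$.

## 5. Applications

### 5.1 Transductive Generalization Bounds

We first restate the two bounds to be compared.

**Theorem 6 (Tang and Liu, 2024, Sections 4.1 and 4.2).** *Suppose that $\ell$ takes values in $[0,B]$, and let $C_{m,u}=\frac{2n\max(m,u)}{(n-1/2)(2\max(m,u)-1)}$. Then*
$$|\mathbb E\,\mathcal E(W,Z)|\le\varepsilon_{\rm MI}:=\sqrt{\frac{B^2C_{m,u}\,n\,I(W;Z)}{2mu}}.$$
*If $m=u$, then also $|\mathbb E\,\mathcal E(W,Z)|\le\varepsilon_{\rm CMI}:=\mathbb E\sqrt{2B^2I^{\widetilde Z}(W;U)/m}$.*

**Corollary 7.** *Let the algorithm be symmetric, and let $\ell$ take values in $[0,B]$.*

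*(i) If $m=u\ge11$, then*
$$\varepsilon_{\rm MI}^2\le\frac{2B^2}{m}I(W;U\mid\widetilde Z)\le\varepsilon_{\rm CMI}^2+\frac{12B^2}{m}.$$

*(ii) For arbitrary $m$ and $u$,*
$$|\mathbb E\,\mathcal E(W,Z)|\le\sqrt{\frac{B^2C_{m,u}K_{m,u}\,n\,I(W;U\mid\widetilde Z)}{2mu}}.$$

By part (i), the information saved by conditioning never pays for the larger constant in the averaged CMI bound. Disintegration recovers at most six nats.

Part (ii) is a CMI bound for the sizes left open by Tang and Liu. When the blocks have unequal sizes, the gap of a fixed hypothesis need not have mean zero given $\widetilde Z$, so their argument does not apply as it stands. Theorem 3 avoids this issue.

### 5.2 Inductive Learning

Let $S=(S_1,\dots,S_n)$ be i.i.d. and independent of $Z$, with $n=(k+1)m$. Let $W=\mathcal A(S_{Z_1},\dots,S_{Z_m})$, where $\mathcal A$ may be randomized and may depend on the order of its input. Write $\mathrm{CMI}^{k+1}(\mathcal A)$ for the usual CMI of $\mathcal A$ on an i.i.d. array with $m$ rows and $k+1$ candidates per row (Haghifam et al., 2020). The case $k=1$ is the CMI of Steinke and Zakynthinou.

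**Corollary 8.** *Every such algorithm satisfies*
$$I(W;T\mid S)\le K^*_{m,km}\,\mathrm{CMI}^{k+1}(\mathcal A)\le2\,\mathrm{CMI}^{k+1}(\mathcal A).$$
*If $\mathcal A$ is permutation invariant, then also $\mathrm{CMI}^{k+1}(\mathcal A)\le I(W;T\mid S)$.*

For permutation-invariant algorithms, $I(W;T\mid S)$ is the one-block quantity in the framework of Lu et al. (2026). Hence hiding the training sample in pairs and hiding it in an unstructured pool of the same size give the same information up to a factor of two. This holds for each algorithm and each data distribution.

## 6. Conclusion

We have shown that a transductive supersample removes at most half of a symmetric learner's information about the split. We determined the largest removable share exactly for $m=u$, and asymptotically for every other ratio. For $m\ne u$, the exact finite-sample constant remains open. We have also not extended Theorem 4 beyond pairs. Our comparisons concern the whole selector $U$, and they do not limit the gains of bounds built from individual selectors $U_r$.

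## Appendix A. Lemmas

An *experiment* is a pair $(P_1,P_0)$ of laws on one space. A *garbling* applies the same Markov kernel to both. For $\kappa>0$, put $P^{(\kappa)}=(P_1+\kappa P_0)/(1+\kappa)$ and
$$\mathsf a_\kappa=\mathrm{D_{KL}}(P_1\|P^{(\kappa)}),\qquad\mathsf b_\kappa=\mathrm{D_{KL}}(P_0\|P^{(\kappa)}),\qquad\mathsf j_\kappa=\mathsf a_\kappa+\kappa\,\mathsf b_\kappa.$$
For mutually singular laws, these equal $\log(1+\kappa)$, $\log(1+1/\kappa)$ and
$$\Lambda(\kappa):=\log(1+\kappa)+\kappa\log(1+1/\kappa).$$

**Lemma 9.** *The quantities $\mathsf a_\kappa,\mathsf b_\kappa,\mathsf j_\kappa$ and $\dot{\mathsf a}_\kappa:=\partial_\kappa\mathsf a_\kappa$ do not increase under garbling. As functions of $\kappa$, $\mathsf b_\kappa$ is nonincreasing and $\mathsf a_\kappa$ is concave on $[1,\infty)$.*

**Proof.** Let $f_1,f_0$ be densities, and let $X=f_0/f_1$ under $P_1$, so that $\mathbb EX\le1$. Then $\mathsf a_\kappa=\log(1+\kappa)-\mathbb E\log(1+\kappa X)$, and
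$$\dot{\mathsf a}_\kappa=\frac1{1+\kappa}-\int\frac{f_1f_0}{f_1+\kappa f_0},\qquad\ddot{\mathsf a}_\kappa=\mathbb E\Big(\frac X{1+\kappa X}\Big)^2-\frac1{(1+\kappa)^2}.$$
The integrand is concave and homogeneous of degree one in $(f_1,f_0)$. So all four quantities are $f$-divergences, and data processing gives the first claim.

For $\kappa'>\kappa$, the law $P^{(\kappa')}$ is a mixture of $P^{(\kappa)}$ and $P_0$. Convexity of the divergence gives $\mathsf b_{\kappa'}\le\mathsf b_\kappa$.

Finally, for $\kappa\ge1$ and $x\ge0$,
$$(\kappa-1+2x)(1+\kappa x)^2-(1+\kappa)^3x^2=(x-1)^2(2\kappa^2x+\kappa-1)\ge0.$$
Hence $\mathbb E(X/(1+\kappa X))^2\le(\kappa-1+2\mathbb EX)/(1+\kappa)^3\le(1+\kappa)^{-2}$, and $\ddot{\mathsf a}_\kappa\le0$. ∎

**Lemma 10.** *Let $k\ge1$ be an integer and $q=k+1$. Let $p$ be a probability vector on $q$ points, $\bar p=(1-p)/k$, and $D(p)=\sum_cp_c\log(qp_c)$. The experiment $(p,\bar p)$ satisfies $\mathsf a_k=D(p)$ and*
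$$\mathsf b_\kappa\le\frac{\log(1+1/\kappa)}{\log q}D(p)\quad\text{for }\kappa\ge k,\qquad\quad\mathsf j_\kappa\le\frac{\Lambda(\kappa)}{\log q}D(p)\quad\text{for }\kappa\ge\max(1,k/2).$$

The first inequality at $\kappa=k$ is Theorem 1.1 of Bristiel and Caputo (2021) for blocks of size $q-1$. The second at $k=1$ follows from their Lemma 2.5. The proof below is self-contained.

**Proof.** The identity holds because $(p+k\bar p)/q$ is uniform. For the inequalities, put $\beta=\kappa/k$ and $z(x)=x+\beta(1-x)$, so that $P^{(\kappa)}(c)=z(p_c)/(1+\kappa)$. Each left side has the form $\sum_cF(p_c)$, with $F$ continuous on $[0,1]$. Up to affine terms,
$$F(x)=\frac{1-x}k\log\frac{1-x}{z}\quad\text{for }\mathsf b_\kappa,\qquad F(x)=x\log x+\beta(1-x)\log(1-x)-z\log z\quad\text{for }\mathsf j_\kappa.$$
Differentiating twice gives $F''(x)=\varphi(x)/(x(1-x))$, where $\varphi=x/(kz^2)$ for $\mathsf b_\kappa$ and $\varphi=\beta/z$ for $\mathsf j_\kappa$.

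Write $y=(1-x)/k$ and $\theta(x)=x/(1-y)=kx/(k-1+x)\le1$. We claim:

- (a) $\varphi(x)/(1-x)$ is strictly increasing on $(0,1)$.
- (b) $\psi(x):=\varphi(x)+\theta(x)\varphi(y)$ is nondecreasing on $[1/q,1)$.

On the interval in (b) we have $y\le x$, and
$$\psi'(x)=\varphi'(x)+\theta'(x)\varphi(y)-\frac{\theta(x)}k\varphi'(y),\qquad\theta'(x)=\frac{k(k-1)}{(k-1+x)^2}\ge0.$$

If $\beta\ge1$, then $\varphi$ is positive, nondecreasing and convex on $(0,1)$. This gives (a), and also $\psi'(x)\ge\varphi'(x)-\varphi'(y)\ge0$.

Otherwise we have $\varphi=\beta/z$ with $1/2\le\beta<1$ and $k\ge2$. Then $0<z'/z\le1/(1+x)<1/(1-x)$, which gives (a). Since $k-1+x$ is at most both $k$ and $(k-1)(1+x)$, we have $\theta'(x)\ge1/(1+x)$. As $\varphi$ is decreasing,
$$\psi'(x)\ge\varphi'(x)+\theta'(x)\varphi(x)=\varphi(x)\big(\theta'(x)-z'/z(x)\big)\ge0.$$
This proves the claims.

Let $\eta$ be the coefficient of $D(p)$ in the desired inequality, and put $g(x)=F(x)-\eta x\log(qx)$. We must show $\sum_cg(p_c)\le0$. By (a), $xg''(x)=\varphi(x)/(1-x)-\eta$ is strictly increasing. So for some $x_0\in[0,1]$, the function $g$ is strictly concave on $[0,x_0]$ and strictly convex on $[x_0,1]$.

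Consider a maximizer $p$. At most one coordinate exceeds $x_0$, since two such coordinates could be moved apart to increase the sum. All coordinates in $[0,x_0]$ are equal, by strict concavity. Hence, up to order, $p=(x,y,\dots,y)$ with $x\ge1/q$.

It remains to bound $\Gamma(x)=g(x)+kg(y)$ on $[1/q,1]$. We have $\Gamma(1/q)=\Gamma'(1/q)=0$. We also have $\Gamma(1)=0$, because $p$ and $\bar p$ are singular when $p$ is a point mass. Moreover,
$$x(1-x)\Gamma''(x)=\psi(x)-\eta.$$
By (b), $\Gamma$ is concave on $[1/q,x_1]$ and convex on $[x_1,1]$ for some $x_1$. On the first interval it lies below its tangent at $1/q$, so it is nonpositive. On the second it is at most $\max(\Gamma(x_1),\Gamma(1))\le0$. ∎

Now fix a symmetric algorithm. For $0\le s\le m$ and $0\le t\le u$, define
$$R_{s,t}=\big(\{Z_i:s<i\le m\},\ \{Z_{m+j}:t<j\le u\}\big),\qquad G(s,t)=I(W;T\mid R_{s,t}).$$
Thus $R_{s,t}$ leaves $s$ training points and $t$ test points hidden. We have $G(m,u)=I(W;Z)$ and $G(0,t)=0$. For $s,t\ge1$, let $\mathcal M_{s,t}$ be the experiment in which $P_1$ is the law of $(W,R_{s,t},Z_s)$ and $P_0$ is the law of $(W,R_{s,t},Z_{m+t})$. It asks whether a given hidden point is a training point.

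**Lemma 11.** *For $s,t\ge1$,*
$$G(s,t)-G(s-1,t)=\mathsf a_{t/s}(\mathcal M_{s,t}),\qquad G(s,t)-G(s,t-1)=\mathsf b_{t/s}(\mathcal M_{s,t}).$$
*If $s'\ge s$ and $t'\ge t$, then $\mathcal M_{s',t'}$ is a garbling of $\mathcal M_{s,t}$.*

**Proof.** Given $(W,T)$, the training and test points are ordered uniformly and independently. So under $P^{(t/s)}$, the last coordinate is uniform on the $s+t$ hidden points given $(W,R_{s,t})$. This is also the law of $Z_s$ given $R_{s,t}$ alone. Hence $\mathsf a_{t/s}(\mathcal M_{s,t})=I(W;Z_s\mid R_{s,t})$. By the chain rule,
$$G(s,t)=I(W;Z_s\mid R_{s,t})+I(W;T\mid R_{s,t},Z_s).$$
The last term equals $G(s-1,t)$, because the conditional law of $(W,T)$ depends on $(R_{s,t},Z_s)$ only through $R_{s-1,t}$. The second identity follows in the same way with $Z_{m+t}$.

For the garbling, delete $s'-s$ uniformly chosen points from the first set of $R_{s,t}$ and $t'-t$ from the second. By exchangeability, this maps the two laws of $\mathcal M_{s,t}$ to those of $\mathcal M_{s',t'}$. ∎

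Write $I_{\rm c}=I(W;U\mid\widetilde Z)$ and $\gamma_r=I(W;U_r\mid\widetilde Z,U_{r+1},\dots,U_m)$, so that $I_{\rm c}=\sum_r\gamma_r$.

**Lemma 12.** *Let $(\mathcal M,k,\gamma)$ be either $(\mathcal M_{r,\tau_r},k_r,\gamma_r)$ with $r\in[m]$, or $(\mathcal M_{1,j},j,G(1,j))$ with $j\in[u]$. Then, for $\kappa$ in the ranges of Lemma 10,*
$$\mathsf a_k(\mathcal M)\le\gamma,\qquad\mathsf b_\kappa(\mathcal M)\le\frac{\log(1+1/\kappa)}{\log(k+1)}\gamma,\qquad\mathsf j_\kappa(\mathcal M)\le\frac{\Lambda(\kappa)}{\log(k+1)}\gamma.$$

**Proof.** In the first case, let $V=(W,\widetilde Z,U_{r+1},\dots,U_m)$. Let $p$ be the conditional law of $Z_r$ on $\widetilde Z_r$ given $V$. Then $\gamma_r=\mathbb E D(p)$, and $Z_{m+\tau_r}$ has conditional law $\bar p$.

Consider the experiment formed by the laws of $(V,Z_r)$ and $(V,Z_{m+\tau_r})$. Its divergences are the expectations of those of $(p,\bar p)$. Since $(W,R_{r,\tau_r})$ is a function of $V$, the experiment $\mathcal M_{r,\tau_r}$ is a garbling of it. Lemmas 9 and 10 give the result. The second case is the same with $V=(W,R_{1,j})$, the $j+1$ hidden points serving as the block. ∎

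## Appendix B. Proof of Theorem 2

Let $q=k+1$. We telescope $G$ along a staircase from $(0,k)$ to $(m,km)$:
$$I(W;Z)=\sum_{r=1}^m\big[G(r,kr)-G(r-1,kr)\big]+\sum_{r=1}^{m-1}\ \sum_{t=kr+1}^{kr+k}\big[G(r,t)-G(r,t-1)\big].$$
By Lemmas 11 and 12, the first bracket equals $\mathsf a_k(\mathcal M_{r,kr})\le\gamma_r$. The second equals
$$\mathsf b_{t/r}(\mathcal M_{r,t})\le\mathsf b_{t/r}(\mathcal M_{r,kr})\le\frac{\log(1+r/t)}{\log q}\gamma_r.$$
Therefore
$$I(W;Z)\le\gamma_m+\sum_{r=1}^{m-1}w_r\gamma_r,\qquad w_r=1+\sum_{j=1}^k\log_q\Big(1+\frac r{kr+j}\Big).\tag{4}$$

The weights $w_r$ increase with $r$. The $\gamma_r$ are nonincreasing, because the blocks are exchangeable and conditioning reduces entropy:
$$\log q-\gamma_{r+1}=H(U_r\mid W,\widetilde Z,U_{r+2},\dots,U_m)\ge H(U_r\mid W,\widetilde Z,U_{r+1},\dots,U_m)=\log q-\gamma_r.$$
Let $\bar w\ge1$ be the mean of $w_1,\dots,w_{m-1}$. Chebyshev's sum inequality and Eq. (4) give $I(W;Z)\le\bar w\,I_{\rm c}$. Since
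$$q^{w_r}=\binom{q(r+1)-1}{r}\Big/\binom{qr-1}{r-1},$$
we have $(m-1)\bar w=\log_q\binom{n-1}{m-1}$. This is the upper bound.

The algorithm $W=T$ has $I(W;Z)=\log\binom nm$ and $I_{\rm c}=m\log q$, which gives the lower bound. For $k=1$, the algorithm $W=\{T,[n]\setminus T\}$ has $I(W;Z)=\log\big(\tfrac12\binom{2m}m\big)=\log\binom{2m-1}{m-1}$. Given $\widetilde Z$, it determines $U$ up to a global flip, so $I_{\rm c}=(m-1)\log2$. ∎

## Appendix C. Proof of Theorem 3

Let $k=\lfloor\alpha\rfloor$, $\Lambda=\Lambda(\alpha)$, and
$$L=\frac1m\sum_r\log(k_r+1)=\log(k+1)+(\alpha-k)\log\frac{k+2}{k+1}.$$
Then $K:=K_{m,u}=\Lambda/L$, and $K>1$ because $L\le\log(1+\alpha)<\Lambda$. The function $\Lambda(\cdot)$ is concave with derivative $\log(1+1/\kappa)$. Using $(1+1/k)^k\le k+1$ and $1+1/k\le\big(\frac{k+2}{k+1}\big)^2$, we get
$$\Lambda\le\Lambda(k)+(\alpha-k)\log(1+1/k)\le2L.$$

The left inequality of Eq. (3) follows from Eq. (1). The lower bound on $K^*_{m,u}$ follows by taking $W=T$ and using $L\ge\log2$ together with $\binom nm\ge\sqrt{n/(8mu)}\,e^{nh(m/n)}$ (MacWilliams and Sloane, 1977, Chapter 10).

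We now prove $I(W;Z)\le KI_{\rm c}$. If $m=1$, then $\widetilde Z$ is constant and there is nothing to prove. If $\alpha$ is an integer, the claim follows from Eq. (4), since $w_r\le1+k\log_{k+1}(1+1/k)=K$. So assume that $m\ge2$ and $\alpha$ is not an integer.

**Step 1: a random order of the block sizes.** Let $\xi$ be uniform on $[0,1)$, and put $\tau_r=\lfloor r\alpha+\xi\rfloor$ and $k_r=\tau_r-\tau_{r-1}$. Every value of $\xi$ gives an admissible choice in Definition 1, so $I_{\rm c}=\sum_r\mathbb E_\xi\gamma_r$. Also,
$$\mathbb E_\xi\tau_r=r\alpha,\qquad\mathbb E_\xi k_r=\alpha,\qquad\mathbb E_\xi\log(k_r+1)=L.$$
The variable $\tau_r$ takes only the values $\tau_r^-=\lfloor r\alpha\rfloor$ and $\tau_r^+=\lceil r\alpha\rceil$. These satisfy $\tau_r^+\le\tau_{r+1}^-$ and $\tau_2^-\ge k+1$.

Put $J(s,t)=\mathsf j_\alpha(\mathcal M_{s,t})$. By Lemmas 9 and 11, $J$ is nonincreasing in both arguments. Since $\alpha\ge\max(1,(k+1)/2)$, the last bound of Lemma 12 applies at $\kappa=\alpha$ to both block sizes.

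**Step 2: one hidden training point.** By Lemmas 11 and 12,
$$G(1,j+1)-G(1,j)\le\mathsf b_{j+1}(\mathcal M_{1,j})\le\frac{\log(j+2)-\log(j+1)}{\log(j+1)}\,G(1,j).$$
So $G(1,j)/\log(j+1)$ is nonincreasing in $j$. Let $\sigma$ be its value at $j=k+1$. We have $k_1\le k+1\le\tau_2$, and $\gamma_1\ge\mathsf a_{k_1}(\mathcal M_{1,k_1})=G(1,k_1)$. Together with Jensen's inequality and Lemma 12, this gives
$$\mathbb E_\xi G(1,\tau_2)\le\sigma\log(1+2\alpha),\qquad\mathbb E_\xi\gamma_1\ge\sigma L,\qquad J(1,k+1)\le\sigma\Lambda.\tag{5}$$

**Step 3: an upper bound on the mutual information.** For every $\xi$,
$$I(W;Z)=G(1,\tau_2)+\sum_{r=2}^m\big[G(r,\tau_r)-G(r-1,\tau_r)\big]+\sum_{r=2}^{m-1}\ \sum_{t=\tau_r+1}^{\tau_{r+1}}\big[G(r,t)-G(r,t-1)\big].$$
Since $\tau_r/r\ge1$, the concavity in Lemma 9 bounds the first bracket:
$$\mathsf a_{\tau_r/r}(\mathcal M_{r,\tau_r})\le\mathsf a_\alpha(\mathcal M_{r,\tau_r})+(\tau_r/r-\alpha)\,\dot{\mathsf a}_\alpha(\mathcal M_{r,\tau_r}).$$
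In the last product, the first factor is increasing in $\tau_r$ and has mean zero. The second is nonincreasing in $\tau_r$, by Lemmas 9 and 11. So the product has nonpositive mean.

In the second bracket we have $t\ge\tau_r^+\ge r\alpha$. The bracket therefore equals $\mathsf b_{t/r}(\mathcal M_{r,t})\le\mathsf b_\alpha(\mathcal M_{r,\tau_r^+})$. The inner sum has $k_{r+1}$ terms, so its mean is at most
$$\alpha\,\mathsf b_\alpha(\mathcal M_{r,\tau_r^+})\le\alpha\,\mathbb E_\xi\mathsf b_\alpha(\mathcal M_{r,\tau_r}).$$
Setting $\Sigma=\sum_{r=2}^m\mathbb E_\xi J(r,\tau_r)$ and using Eq. (5), we obtain
$$I(W;Z)\le\sigma\log(1+2\alpha)+\Sigma.\tag{6}$$

**Step 4: a lower bound on the CMI.** Lemma 12 gives $\Lambda\gamma_r\ge\log(k_r+1)\,J(r,\tau_r)$. Two random variables with ranges of lengths $a$ and $b$ have covariance at least $-ab/4$. The range of $\log(k_r+1)$ has length at most $\log\frac32$, so
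$$\Lambda\,\mathbb E_\xi\gamma_r\ge L\,\mathbb E_\xi J(r,\tau_r)-\tfrac14\log\tfrac32\cdot\big[J(r,\tau_r^-)-J(r,\tau_r^+)\big].$$
Since $J(r+1,\tau_{r+1}^-)\le J(r,\tau_r^+)$, the brackets for $r\ge2$ sum to at most $J(2,\tau_2^-)\le J(1,k+1)\le\sigma\Lambda$. We sum over $r\ge2$, add the term $r=1$ from Eq. (5), and divide by $L$. As $K\le2$, this gives
$$KI_{\rm c}\ge\Sigma+\sigma\big(\Lambda-\tfrac12\log\tfrac32\big).\tag{7}$$

**Step 5: comparison.** Let $\epsilon=1/(1+2\alpha)\le1/3$. The standard inequality $\log(1+1/\alpha)\ge2/(1+2\alpha)$ gives
$$\Lambda-\log(1+2\alpha)\ge\log\frac{1+\epsilon}2+1-\epsilon\ge\frac23-\log\frac32>0.26>\frac12\log\frac32.$$
So the right side of Eq. (7) is at least that of Eq. (6). ∎

## Appendix D. Proof of Theorem 4

The quantity $I^{\widetilde Z}(W;U)$ is a function $\Phi(M)$ of the perfect matching $M$ underlying $\widetilde Z$, and $\mathbb E\Phi(M)=I_{\rm c}$. Obtain $M'$ from $M$ by choosing two pairs $i,j$ uniformly and re-pairing their four points in one of the two other ways, again uniformly. This chain is reversible for the uniform law, and its spectral gap is $\frac{2m-1}{m(m-1)}$ (Diaconis and Holmes, 2002). Hence
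$$\operatorname{Var}\Phi(M)\le\frac{m(m-1)}{2(2m-1)}\,\mathbb E\big(\Phi(M)-\Phi(M')\big)^2.\tag{8}$$

Let $\Psi$ be the mutual information between $W$ and $T$ when $T$ is uniform among the training sets compatible with both $M$ and $M'$. It is symmetric in $(M,M')$.

Now condition on $M$, and let $\chi_{ij}=(-1)^{U_i+U_j}$. The training sets that are also compatible with $M'$ are those with $\chi_{ij}=\omega$, where the two re-pairings correspond to the two signs $\omega$. Define
$$d(U)=\mathrm{D_{KL}}(P_{W|M,U}\|P_{W|M})\le m\log2,\qquad e=\mathrm{D_{KL}}(P_{W|M,\chi_{ij}=\omega}\|P_{W|M})\le\log2,$$
and let $\hat d_{ij}=\mathbb E_U[d\,\chi_{ij}]$. We compute $\mathbb E_U[d\mid\chi_{ij}=\omega]$ in two ways, directly and by the chain rule for divergence. This yields
$$\Phi(M)+\omega\,\hat d_{ij}=\Psi+e.$$

By Bessel's inequality, $\sum_{i<j}\hat d_{ij}^{\,2}\le\mathbb E_Ud^2\le m\log2\cdot\Phi(M)$. The mean of $e$ over $\omega$ is $I^M(W;\chi_{ij})$. For fixed $i$, the signs $(\chi_{ij})_{j\ne i}$ are independent, so $\sum_{j\ne i}I^M(W;\chi_{ij})\le\Phi(M)$. Therefore
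$$\mathbb E\,\hat d_{ij}^{\,2}\le\frac{2\log2}{m-1}I_{\rm c},\qquad\mathbb E\,e^2\le\frac{\log2}{m-1}I_{\rm c}.$$

By reversibility, $\Phi(M')-\Psi$ has the same law as $\Phi(M)-\Psi$. The triangle inequality in $L^2$ gives
$$\mathbb E\big(\Phi(M)-\Phi(M')\big)^2\le\frac{4(1+\sqrt2)^2\log2}{m-1}I_{\rm c}.$$
By Eq. (8), $\operatorname{Var}\Phi\le\frac43(1+\sqrt2)^2\log2\cdot I_{\rm c}\le6I_{\rm c}$.

The second claim is trivial if $I_{\rm c}=0$. Otherwise,
$$I_{\rm c}-\big(\mathbb E\sqrt\Phi\big)^2=\operatorname{Var}\sqrt\Phi\le\mathbb E\big(\sqrt\Phi-\sqrt{I_{\rm c}}\big)^2\le\frac{\operatorname{Var}\Phi}{I_{\rm c}}\le6.\qquad∎$$

## Appendix E. Proof of Theorem 5

Let $K=K_{m,u}$ and $c=K/(K-1)$. Let $\nu$ be the uniform law on $m$-subsets. For any law $\mu$ on $m$-subsets, let $\widetilde\mu$ be its image under the kernel from $T$ to $\widetilde Z$.

Draw $T_0\sim\mu$ and an independent uniform permutation $W$ of $[n]$, and put $T=W(T_0)$. Then $T$ is uniform, and the conditional law of $W$ given $T$ defines a symmetric algorithm. By invariance under relabeling, $I(W;T)=\mathrm{D_{KL}}(\mu\|\nu)$ and $I(W;\widetilde Z)=\mathrm{D_{KL}}(\widetilde\mu\|\widetilde\nu)$. Eqs. (1) and (3) now give
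$$c\,\mathrm{D_{KL}}(\widetilde\mu\|\widetilde\nu)\le\mathrm{D_{KL}}(\mu\|\nu).\tag{9}$$

We pass to the dual form by the standard variational argument (Carlen and Cordero-Erausquin, 2009; Caputo and Salez, 2024). Let $g\ge0$ satisfy $\mathbb Eg(\widetilde Z)=1$, and put $F(T)=\mathbb E[\log g(\widetilde Z)\mid T]$. We claim that $\mathbb Ee^{cF}\le1$. This is clear if $F\equiv-\infty$. Otherwise take $\mu\propto e^{cF}\nu$. The Donsker–Varadhan inequality and Eq. (9) give
$$\log\mathbb Ee^{cF}=c\,\mathbb E_{\widetilde\mu}\log g-\mathrm{D_{KL}}(\mu\|\nu)\le c\,\mathrm{D_{KL}}(\widetilde\mu\|\widetilde\nu)-\mathrm{D_{KL}}(\mu\|\nu)\le0.$$

Apply the claim to $g_w(\widetilde z)=\frac{\mathrm dP_{\widetilde z}}{\mathrm d\bar P}(w)$ for $\bar P$-almost every $w$, and call the resulting function $F_w$. Then $Y(T)=\int e^{cF_w(T)}\,\mathrm d\bar P(w)$ has mean at most one. So $Y(T)\le1/\delta$ with probability at least $1-\delta$.

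Fix such a $T$, and any $Q$ for which the right side of the theorem is finite. The densities $g_w$ are uniformly bounded, since there are finitely many supersamples, so $\mathrm{D_{KL}}(Q\|\bar P)$ is finite. Using Donsker–Varadhan again,
$$\mathbb E\big[\mathrm{D_{KL}}(Q\|P_{\widetilde Z})\mid T\big]=\mathrm{D_{KL}}(Q\|\bar P)-\int F_w(T)\,\mathrm dQ(w)\ge\Big(1-\frac1c\Big)\mathrm{D_{KL}}(Q\|\bar P)-\frac1c\log\frac1\delta.$$
Multiplying by $K$ gives the result. ∎

## Appendix F. Proofs of Corollaries 7 and 8

**Corollary 7.** Part (ii) follows from Theorems 3 and 6. For part (i), use $\binom{2m-1}{m-1}\le2^{2m-1}/\sqrt{\pi m}$ and $\pi m\ge32$. By Theorem 2,
$$K^*_{m,m}\le2-\frac{\frac12\log_2(\pi m)-1}{m-1}\le2-\frac3{2m}\le2\Big(1-\frac1{4m}\Big)\Big(1-\frac1{2m}\Big)=\frac2{C_{m,m}}.$$
Since $\varepsilon_{\rm MI}^2=B^2C_{m,m}I(W;Z)/m$, the first inequality follows. The second is Theorem 4. ∎

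**Corollary 8.** Arrange the entries of $S$ into an array $\widetilde S$ whose $r$-th row is indexed by $\widetilde Z_r$ in increasing order. Then $\widetilde S$ has i.i.d. entries, the variables $\widetilde S,\widetilde Z,U$ are independent, and $W$ is generated from $(\widetilde S,U)$. Hence
$$\mathrm{CMI}^{k+1}(\mathcal A)=I(W;U\mid\widetilde S)=I(W;U\mid S,\widetilde Z).$$

Now condition on $S$, and let $M$ be the unordered partition underlying $\widetilde Z$. The algorithm does not see the order of the test points, so $M$ is independent of $W$ given $T$. Thus $(W,T,M)$ has the same law as under the symmetric algorithm $P_{W|T}$, whose CMI equals $I(W;T\mid M)$. It follows that $I(W;T)\le K^*_{m,km}\,I(W;T\mid M)$.

Since $\widetilde Z$ and $T$ are independent given $M$, the original algorithm satisfies
$$I(W;T\mid M)\le I(W,\widetilde Z;T\mid M)=I(W;T\mid\widetilde Z)=I(W;U\mid\widetilde Z).$$
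Averaging over $S$ gives the upper bound. If $\mathcal A$ is permutation invariant, the lower bound is Eq. (1) applied given $S$. ∎
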